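# Weight-Independent LP Relaxations of Near-Linear Size Approximate Maximum Weighted Matching Within Exactly 4/5

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Su [HS23] compute a $(1-\epsilon)$-approximate maximum weighted matching in a general graph in $\mathrm{poly}(1/\epsilon,\log n)$ CONGEST rounds, or with the same span on $O(m)$ processors. Their algorithm finds its blossoms through a long sequence of searches that depend on the weights. In bipartite graphs there is a faster way: fix a linear program for the graph, optimize the weights over it, and round. Huang and Su observe that in general graphs this approach stops at ratio $2/3$ unless the program is changed.

We determine how far changing the program can go. Among linear relaxations that may depend on the graph but not on the weights, and that have $m^{1+o(1)}$ inequalities, the best ratio that can be guaranteed on all graphs is exactly $4/5$. Every graph has such a relaxation with $O(m\log n)$ inequalities and ratio at least $4/5$. On some graphs, every constant ratio above $4/5$ requires more than $m^{1.01}$ inequalities, whatever auxiliary variables are used.

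For each constant $k\ge3$, we also show that the number of inequalities needed for ratio $2k/(2k+1)$ on the complete graph lies between $n^{\lceil k/2\rceil}$ and $n^k$, up to polylogarithmic factors. The previous bounds were $n^{\Omega(k)}$ and $O(n^{2k-1})$.

## 1 Introduction

Let $G=(V,E)$ have $n$ vertices and $m$ edges. For nonnegative edge weights $w$, let $\mathrm{MWM}(w)$ be the largest weight of a matching. Huang and Su [HS23] gave the first algorithm that finds a matching of weight at least $(1-\epsilon)\mathrm{MWM}(w)$ in a general graph in $\mathrm{poly}(1/\epsilon,\log n)$ rounds of the CONGEST model. It also runs on a PRAM with $O(m)$ processors.

The polynomial has a large degree. Edmonds' linear program [Edm65] has exponentially many odd-set inequalities. The algorithm discovers the relevant ones over $O(\epsilon^{-1}\log W)$ primal-dual iterations, where $W$ is the largest weight, and each iteration runs many bounded-depth searches.

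In bipartite graphs all inequalities are known in advance. Ahmadi, Kuhn, and Oshman [AKO18] solve this fixed program and round its solution, with only a quadratic dependence on $1/\epsilon$. Huang and Su note that the same program has ratio $2/3$ in general graphs, so that the rounding approach would need another formulation. This suggests a way to improve their results:

> Can the search for blossoms be replaced by a linear program that is fixed before the weights are read and is small enough for $O(m)$ processors to write down?

A *relaxation* of $G$ is a finite system of linear equations and inequalities, in variables $x\in\mathbb R^E$ and any auxiliary variables, such that the incidence vector of every matching extends to a solution. It may depend on $G$ in any way, but not on $w$. Its *size* is its number of inequalities. Let $\mathrm{LP}(w)$ be the supremum of $\sum_e w(e)x_e$ over its solutions. Its *ratio* is the infimum of $\mathrm{MWM}(w)/\mathrm{LP}(w)$ over nonzero $w\ge0$. The following was known (see also Table 1).

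- **Small relaxations.** The degree constraints have size $O(m)$ and ratio at least $2/3$. Adding the odd sets with at most $2k-1$ vertices gives ratio $2k/(2k+1)$ with size $O(n^{2k-1})$. Even the triangles alone can number $\Theta(m^{3/2})$.
- **Lower bounds.** Sinha [Sin18] proved that ratio $1/(1+\epsilon)$ on $K_n$ requires size $\binom{n}{\alpha/\epsilon}$, for an unspecified constant $\alpha>0$. For near-linear size, this rules out only ratios above some constant close to 1.

**Table 1.** Size and ratio of weight-independent relaxations, for constant $k\ge2$.

| Citation | Graph | Size | Ratio |
|---|---|---|---|
| degree constraints | any | $O(m)$ | $\ge 2/3$ |
| truncation of [Edm65] | any | $O(n^{2k-1})$ | $\ge \frac{2k}{2k+1}$ |
| [Sin18] | $K_n$ | $<\binom{n}{\alpha/\epsilon}$ | $<\frac1{1+\epsilon}$ |
| **this paper** | random | $\le m^{1.01}$ | $\le \frac45+o(1)$ |
| **this paper** | any | $O(m\log n)$ | $\ge \frac45$ |
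| **this paper** | $K_n$ | $\le n^{\lfloor k/2\rfloor+1}/\mathrm{polylog}\,n$ | $\le \frac{2k}{2k+1}+o(1)$ |
| **this paper** | any | $O(n^k\log n)$ | $\ge \frac{2k}{2k+1}$ |

Our main result answers the question negatively for every constant $\epsilon<1/5$.

**Theorem 1.1.** *There is a constant $C$ such that, for all large $n$, some $n$-vertex graph with $m=\Theta(n^{2-1/40})$ edges has the following property. Every relaxation of size at most $n^2/\log^C n$ has ratio at most $4/5+O(1/\log n)$.*

**Corollary 1.1.** *Fix $\epsilon<1/5$. Suppose an algorithm builds a relaxation of size $m^{1+o(1)}$, possibly at random, without reading the weights. Then on some graphs with weights in $\{1,n^2\}$, with probability $1-o(1)$, no matching has weight at least $(1-\epsilon)\mathrm{LP}(w)$.*

The constant $4/5$ is tight. In particular, the $2/3$ barrier can be passed at a logarithmic cost.

**Theorem 1.2.** *Every graph has a relaxation of size $O(m\log n)$ and ratio at least $4/5$. It has $O(\log n)$ variables per vertex and per edge. Each constraint involves only one vertex and its incident edges, or one edge and its endpoints.*

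The same methods give explicit exponents for higher ratios, within a factor of about two.

**Theorem 1.3.** *Fix an integer $k\ge2$.*

*(a) There is a constant $C$ such that, for all large $n$, every relaxation of $K_n$ of size at most $n^{\lfloor k/2\rfloor+1}/\log^C n$ has ratio at most $\frac{2k}{2k+1}+O(1/\log n)$.*

*(b) Every $n$-vertex graph has a relaxation of size $O(n^k\log n)$ and ratio at least $\frac{2k}{2k+1}$.*

**Scope:** These are bounds on the size of linear programs, not round lower bounds for arbitrary algorithms. They apply to any algorithm whose guarantee is proved against a weight-independent relaxation that it stores explicitly. This includes PRAM algorithms of this kind with the resources of [HS23], and CONGEST algorithms of this kind in which a vertex $v$ stores $\deg(v)\cdot n^{o(1)}$ inequalities. They do not cover semidefinite programs or inequalities generated after the weights are read.

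### 1.1 Related Works and Other Approaches

**Distributed Matching:** Fischer [Fis17] and Ahmadi et al. [AKO18] round solutions of the degree constraints. Faour, Fuchs, and Kuhn [FFK21] reach ratio $1-\epsilon$ through bipartite subgraphs, at a cost exponential in $1/\epsilon$. The algorithm of [HS23] combines the scaling method of Duan and Pettie [DP14] with the search of Fischer, Mitrović, and Uitto [FMU22].

**Extended Formulations:** Yannakakis [Yan91] related the size of a linear program to nonnegative matrix factorizations, and Braun et al. [BFPS15] extended this to approximations. Rothvoss [Rot17] proved that the matching polytope needs exponential size. Braun and Pokutta [BP15] proved the same for ratio $1-c/n$ with $c<1$, and a recent preprint [Ope26] treats semidefinite programs. The closest work is that of Sinha [Sin18], whose bound also covers non-constant $\epsilon$. Mathieu and Sinclair [MS09] determined the gaps of one family of relaxations, the Sherali–Adams hierarchy.

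**Borrowed Ideas:** Our lower bound follows the plan of Chan, Lee, Raghavendra, and Steurer [CLRS16]: plant a small instance at random, show that each inequality sees little of it, and apply a pseudo-expectation. We use the standard pseudo-expectation for a perfect matching on an odd clique [Gri01, MS09]. Lemma 3.3 plays the role of Sinha's lemma on lopsided disjointness, and its greedy step is familiar from hypergraph container arguments. Our upper bounds use the standard test of equality by error-correcting codes. Kaibel, Pashkovich, and Theis [KPT12] used hashing in extended formulations for matchings of bounded cardinality.

### 1.2 Technique Overview

Put weight 1 on a 5-clique $U$ and weight 0 elsewhere. The best matching has weight 2, and the degree constraints allow $5/2$. If a relaxation does better, LP duality expresses the improved bound as a nonnegative combination of its inequalities. We show that each inequality is useful for only a tiny fraction of the cliques.

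To measure usefulness, we plant a matching inside $U$, surround it with a sparse random matching, and take the expected slack of the inequality. We show that all noticeable effects of planting come from small exceptional families. In a graph of maximum degree $\Delta$, these have roughly $\Delta^i$ sets of $i$ edges.

On $K_n$, this shows that an inequality is useful for about an $n^{-2}$ fraction of the 5-cliques. The resulting bound of about $n^2$ is not superlinear, because $K_n$ has that many edges. An entropy argument then shows that only one configuration comes close to the fraction $n^{-2}$, namely a 4-clique of exceptional edges. In a slightly sparse random graph, this configuration still occurs in only about an $n^{-2}$ fraction of the cliques, while $m$ is polynomially smaller than $n^2$.

For the upper bound we must constrain all triangles without listing them. In a matching, two vertices never have the same partner. So if we encode the partners by an error-correcting code, their codewords rarely agree. An edge can impose this on its endpoints with $O(\log n)$ linear inequalities, and these bound every triangle through the edge.

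**Organization:** Section 2 collects tools, and Section 3 develops the lower bound framework. Section 4 proves Theorem 1.3(a), and Section 5 proves Theorem 1.1 and Corollary 1.1. Section 6 proves Theorem 1.2. Appendix A proves Theorem 1.3(b).

## 2 Preliminaries and Assumptions

Throughout, $k\ge2$ is a constant, hidden constants may depend on $k$, and $n$ is large. Logarithms are natural, and $\tilde O$ hides factors polylogarithmic in $n$. We write $E(U)$ for the edges inside $U$, and $x(F)=\sum_{e\in F}x_e$. A vertex is *free* in a matching if no edge covers it.

**The Matching Polytope:** The *degree constraints* are $x\ge0$ and $\sum_v x_{uv}\le1$ for every $u$. Edmonds [Edm65] proved that $x$ is a convex combination of matchings if and only if it satisfies the degree constraints and $x(E(U))\le j$ whenever $|U|=2j+1$.

**Observation 2.1.** *Suppose every solution of a relaxation satisfies the degree constraints, and satisfies $x(E(U))\le j+\frac1{2k}$ whenever $|U|=2j+1$ and $1\le j<k$. Then its ratio is at least $\frac{2k}{2k+1}$.*

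*Proof.* For $j\ge k$, the degree constraints give $x(E(U))\le j+\frac12$. Hence $x(E(U))\le\frac{2k+1}{2k}j$ for all $j$, and $\frac{2k}{2k+1}x$ is a convex combination of matchings. ∎

**Codes:** For a constant $\alpha\in(0,1)$, an *$\alpha$-code* is a map $c:V\to[q]^\ell$ under which distinct vertices agree in at most $\alpha\ell$ positions. By Hoeffding's inequality and a union bound, one exists with $q=\lceil2/\alpha\rceil$ and $\ell=O(\log n)$.

**Concentration:** We use this special case of the Kim–Vu inequality.

**Theorem 2.1 ([KV00]).** *For each $j\ge1$ there is a constant $c_j$ such that the following holds. Let $\mathcal A$ be a nonempty family of $j$-subsets of an $m$-element set, in which every nonempty set $S$ lies in at most $L^{j-|S|}$ members. Let $X$ contain each element independently with probability $1/L$. Let $Y$ count the members of $\mathcal A$ contained in $X$, and let $\mu=\mathbb E Y$. Then for all $\lambda>1$,*
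$$\Pr\left[|Y-\mu|>c_j\lambda^j\sqrt{\max(\mu,1)}\right]\le c_je^{-\lambda}m^{j-1}.$$

**Entropy:** We use the chain rule, the fact that conditioning does not increase entropy, and Shearer's inequality in the form
$$2H(A,B,C\mid Z)\le H(A,B\mid Z)+H(B,C\mid Z)+H(A,C\mid Z).$$

## 3 Our Lower Bound Framework

Fix a graph $G$ of maximum degree $\Delta$. A *clique* means a clique on $2k+1$ vertices, unless another size is given. For a clique $U$, let $w_U$ be the indicator of $E(U)$, so that $\mathrm{MWM}(w_U)=k$. Our parameters are
$$\theta=1/\log n,\qquad \zeta=n^{-k-2},\qquad L=\lceil\Delta\log n\rceil,\qquad D=L\log^{2k+3}n.$$
The random set $X\subseteq E$ contains each edge independently with probability $1/L$.

### 3.1 Profiles and Safe Cliques

**Definition 3.1.** A *profile* is a function on edge sets of the form $\beta(P)=\mathbb E\,g(X\cup P)$, where $g:2^E\to[\zeta,2]$.

**Lemma 3.1.** *For every relaxation of size $R\le n^{k+1}$ there are at most $R$ profiles $\beta_r$ with the following property. For each clique $U$ with $\mathrm{LP}(w_U)\le k+\frac12$, there are numbers $a_r\ge0$ such that every matching $P\subseteq E(U)$ satisfies*
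$$\sum_r a_r\beta_r(P)=\mathrm{LP}(w_U)-|P|\pm O(\theta).\tag{1}$$

*Proof.* For each matching $M$ of $G$, fix a solution extending it, and let $b_r(M)\ge0$ be the slack of the $r$-th inequality at that solution. Discard the functions $b_r$ that are identically zero, and scale the others to have maximum 1. By LP duality, there are $a_r\ge0$, depending on $U$, with
$$\sum_r a_rb_r(M)=\mathrm{LP}(w_U)-|M\cap E(U)|\quad\text{for all }M.$$
Evaluating at a maximizer of $b_r$ shows $a_r\le k+\frac12$.

For an edge set $A$, let $M(A)$ be the matching formed by those edges of $A$ that touch no other edge of $A$. Let $\beta_r$ be the profile of $g_r(A)=b_r(M(A))+\zeta$. It does not depend on $U$. Then
$$\sum_r a_r\beta_r(P)=\mathrm{LP}(w_U)-\mathbb E\,|M(X\cup P)\cap E(U)|+\zeta\sum_ra_r.$$
The last term is $O(1/n)$. With probability at least $1-(2k+1)\Delta/L=1-O(\theta)$, no edge of $X$ touches $U$, and then $M(X\cup P)\cap E(U)=P$. This intersection never has more than $k$ edges, so (1) follows. ∎

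For a clique $U$, consider real functions on the matchings $P\subseteq E(U)$. The indicators $\chi_Q(P)=\mathbf 1[Q\subseteq P]$, for matchings $Q\subseteq E(U)$, form a basis. Define a linear functional by
$$\tilde{\mathbb E}\,\chi_Q=\prod_{i=0}^{|Q|-1}\frac1{2k-2i}.$$
Then $\tilde{\mathbb E}\,1=1$ and $\tilde{\mathbb E}\,|P|=\binom{2k+1}{2}/(2k)=k+\frac12$. Also, $|\tilde{\mathbb E}\,\psi|\le O(1)\sum_P|\psi(P)|$ for every function $\psi$.

**Definition 3.2.** A clique $U$ is *safe* for a profile $\beta$ if some function $\psi$ satisfies $\tilde{\mathbb E}\,\psi\ge0$ and $|\psi(P)-\beta(P)|\le3\theta\beta(P)$ for all matchings $P\subseteq E(U)$.

**Lemma 3.2.** *Suppose that for each profile, at most a $\varphi$ fraction of the cliques are unsafe. Then every relaxation of size $R\le n^{k+1}$ has $\mathrm{LP}(w_U)\ge k+\frac12-O(\theta)$ for all but an $R\varphi$ fraction of the cliques.*

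*Proof.* All but an $R\varphi$ fraction of the cliques are safe for every profile from Lemma 3.1. Let $U$ be such a clique. We may assume $\mathrm{LP}(w_U)\le k+\frac12$. Safety gives $\tilde{\mathbb E}\,\beta_r\ge-O(\theta)\sum_P\beta_r(P)$. Applying $\tilde{\mathbb E}$ to (1), we get
$$\mathrm{LP}(w_U)-\left(k+\tfrac12\right)\ge-O(\theta)-O(\theta)\sum_P\sum_ra_r\beta_r(P).$$
By (1) again, the double sum is $O(1)$. ∎

### 3.2 Exceptional Families

To bound $\varphi$, we show that a profile reacts to few sets of edges.

**Lemma 3.3.** *Let $\beta$ be a profile. For each $P\subseteq E$ there is a family $\mathcal G(P)$ of nonempty edge sets, with at most $D^i$ members of each size $i$, such that the following holds. If $|Q|\le k$ and $Q$ contains no member of $\mathcal G(P)$, then*
$$|\beta(P\cup Q)-\beta(P)|\le\theta\beta(P).$$

*Proof.* Replacing $g(\cdot)$ by $g(\cdot\cup P)$, we may assume $P=\emptyset$. Fix $j\in\{1,\dots,k\}$ and a sign $\sigma=\pm1$. Let $\mathcal S$ be the family of $j$-sets $Q$ with
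$$\sigma\cdot(\beta(Q)-\beta(\emptyset))>\theta\beta(\emptyset),$$
and suppose it is nonempty.

Choose an inclusion-maximal $\mathcal A\subseteq\mathcal S$ in which every nonempty set $S$ lies in at most $L^{j-|S|}$ members. Call $S$ *saturated* if equality holds. Every $Q\in\mathcal S$ contains a saturated set. Indeed, a member of $\mathcal A$ is itself saturated, and for any other $Q$ this follows from maximality.

Define $Y$ and $\mu=|\mathcal A|L^{-j}$ as in Theorem 2.1. Since $\mathbb E[g(X)\mathbf 1[Q\subseteq X]]=L^{-j}\beta(Q)$, summing over $Q\in\mathcal A$ gives
$$\theta\mu\beta(\emptyset)\le\mathbb E\big[g(X)\,|Y-\mu|\big]\le c_j\lambda^j\sqrt{\max(\mu,1)}\,\beta(\emptyset)+2m^j\cdot c_je^{-\lambda}m^{j-1}.$$
For a suitable $\lambda=O(\log n)$, the last term is at most $\zeta\le\beta(\emptyset)$. Dividing by $\beta(\emptyset)$ yields $\mu=O(\log^{2k+2}n)$.

By double counting, the number of saturated $i$-sets is at most $\binom ji|\mathcal A|/L^{j-i}=\binom ji\mu L^i$. Let $\mathcal G(P)$ collect the saturated sets over all $2k$ choices of $j$ and $\sigma$. It has $O(\log^{2k+2}n)L^i\le D^i$ members of size $i$. ∎

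## 4 Complete Graphs

This section proves Theorem 1.3(a). For a vertex $v$ of a clique $U$, let $\xi_v=1-\sum_{u\in U-v}\chi_{\{uv\}}$ indicate that $v$ is free.

**Lemma 4.1.** *If $Q\subseteq E(U)$ is a matching, $F\subseteq U$, and $|Q|+|F|\le k$, then $\tilde{\mathbb E}\big[\chi_Q\prod_{v\in F}\xi_v\big]\ge0$.*

*Proof.* This is clear for $F=\emptyset$. Otherwise, expand all factors $\xi_v$ but one. We obtain a linear combination of functions $\chi_{Q'}\xi_v$, where $Q'$ is a matching with at most $k-1$ edges.

If $Q'$ covers $v$, this function is zero. If not, it equals $\chi_{Q'}-\sum_u\chi_{Q'\cup\{uv\}}$, where $u$ ranges over the $2k-2|Q'|$ other uncovered vertices. In both cases $\tilde{\mathbb E}$ maps it to zero. ∎

*Proof of Theorem 1.3(a).* Here $D=\tilde O(n)$. Put $t=\lfloor k/2\rfloor+1$, and fix a profile $\beta$.

For a clique $U$, the following search examines an unknown matching $P\subseteq E(U)$. It keeps a set $Z$ of settled vertices and a set $P'\subseteq P$ of revealed edges, both initially empty.

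> While some $S\in\mathcal G(P')$ is a matching inside $U\setminus Z$, take the first such $S$ in a fixed order. Query each endpoint of $S$, learning its partner in $P$ or that it is free. Add the queried vertices and their partners to $Z$, and the revealed edges to $P'$.

The *cost* of a run is the sum of $|S|$ over its steps.

**Cliques with only cheap runs are safe.** Suppose every run on $U$ costs less than $t$. Define $\psi(P)=\beta(P')$, using the final value of $P'$. At termination, $P\setminus P'$ is a matching inside $U\setminus Z$, so it contains no member of $\mathcal G(P')$. Lemma 3.3 gives $|\psi(P)-\beta(P)|\le3\theta\beta(P)$.

If a run reveals $P'$ and a set $F$ of free vertices, the matchings that produce this run have indicator $\chi_{P'}\prod_{v\in F}\xi_v$. The run queries at most $2(t-1)\le k$ vertices, so $|P'|+|F|\le k$. Since $\psi$ is a nonnegative combination of these indicators, Lemma 4.1 gives $\tilde{\mathbb E}\,\psi\ge0$.

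**Few cliques have an expensive run.** Regard $U$ as an ordered tuple. Let $P_i$ and $S_i$ be the values of $P'$ and $S$ at the start of step $i$. The *shape* of a run records these matchings in terms of positions in the tuple. There are $O(1)$ shapes.

Fix a shape of cost at least $t$, and choose the entries of the tuple step by step. At step $i$, first choose the remaining endpoints of $P_i$, in at most $n$ ways each. None of the $2|S_i|$ endpoints of $S_i$ has been chosen yet. Since $S_i\in\mathcal G(P_i)$, they have $O(D^{|S_i|})$ joint choices. After the last step, choose the remaining entries freely. This gives $O(n^{2k+1}(D/n^2)^t)$ tuples.

Hence $\varphi=\tilde O(n^{-t})$, and Lemma 3.2 completes the proof. ∎

## 5 Sparse Random Graphs

In this section $k=2$, $p=n^{-1/40}$, and $s=\lceil n^{1/6}\rceil$. Our goal is the following statement.

**Theorem 5.1.** *There is a graph with $\Theta(n^2p)$ edges and $\Omega(n^5p^{10})$ cliques in which, for every profile, only an $\tilde O(n^{-2})$ fraction of the cliques are unsafe.*

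### 5.1 The Graph

Two disjoint vertex pairs are *joined* if all four pairs between them are edges of $G$.

**Lemma 5.1.** *With probability $1-o(1)$, the random graph $G(n,p)$ has both of the following properties.*

1. *Any $j$ vertices, for $1\le j\le4$, have between $np^j/2$ and $2np^j$ common neighbors.*
2. *For any two matchings $A,B$ of $K_n$ with $s$ edges each, at most $30s^2p^4$ elements of $A\times B$ are joined.*

*Proof.* Property 1 follows from the Chernoff bound and a union bound.

For property 2, fix $A$ and $B$. A given vertex pair runs between $e$ and $f$ for at most two elements $(e,f)\in A\times B$. So each disjoint $(e,f)$ shares such a pair with at most four others. We can therefore split these elements into five classes, within each of which the events of being joined are independent.

Each class has at most $s^2p^4$ joined elements in expectation. By the Chernoff bound, it has more than $6s^2p^4$ with probability at most $2^{-6s^2p^4}$. There are at most $n^{4s}$ choices of $A$ and $B$, and $sp^4\ge n^{1/15}$, so a union bound applies. ∎

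Fix such a graph $G$. It has $\Theta(n^2p)$ edges and at least $n^5p^{10}/16$ ordered cliques. Moreover, $D=\tilde O(np)$, and so $2D\le n$.

**Lemma 5.2.** *Every $\Gamma\subseteq E$ with $|\Gamma|\le D$ contains $\tilde O(n^2p^6)$ copies of $K_4$.*

*Proof.* At most $2n^{1/3}$ vertices have degree above $n^{2/3}$ in $\Gamma$. A graph with at most $n$ edges has $O(n^{3/2})$ triangles, so $O(n^{11/6})$ copies contain such a vertex. Delete these vertices.

Greedy edge coloring splits the rest of $\Gamma$ into at most $2n^{2/3}$ matchings. Cut each matching into blocks of $s$ edges, which leaves $O(n^{5/6})$ edges over in total. A copy of $K_4$ is determined by two opposite edges, so $O(n^{11/6})$ copies use a leftover edge.

Every other copy is determined by a joined pair from two blocks, possibly the same block. By property 2, there are at most $(D/s)^2\cdot30s^2p^4=\tilde O(n^2p^6)$ such pairs. Finally, $n^{11/6}\le n^2p^6$. ∎

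### 5.2 A Sufficient Condition for Safety

Fix a profile $\beta$, and define three objects from Lemma 3.3.

- $\Gamma$ is the set of edges $e$ with $\{e\}\in\mathcal G(\emptyset)$. These edges are *heavy*, and all others are *light*.
- $\Gamma_e$ consists of $\Gamma$ and the edges $f$ with $\{f\}\in\mathcal G(\{e\})$.
- $\mathcal F$ is the family of two-element members of $\mathcal G(\emptyset)$.

Then $|\Gamma|\le D$, $|\Gamma_e|\le n$, and $|\mathcal F|\le n^2$.

Two disjoint light edges $e,f$ are *linked* if $\{e,f\}\notin\mathcal F$, or $f\notin\Gamma_e$, or $e\notin\Gamma_f$. In each case, one or two applications of Lemma 3.3 give
$$(1-\theta)^2\beta(\emptyset)\le\beta(\{e,f\})\le(1+\theta)^2\beta(\emptyset).\tag{2}$$
The *link graph* of a clique has the clique's light edges as its nodes, with two nodes adjacent if they are linked.

**Lemma 5.3.** *A clique $U$ is safe if both of the following hold.*

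*(i) Every heavy edge $e\in E(U)$ is disjoint from some edge $e'\in E(U)\setminus\Gamma_e$.*

*(ii) The link graph of $U$ has at most three components.*

*Proof.* Checking on the basis $\chi_Q$ shows that, for $k=2$,
$$8\,\tilde{\mathbb E}\,\psi=3\psi(\emptyset)-\sum_e\psi(\{e\})+\sum_{\{e,f\}}\psi(\{e,f\}),$$
where the sums range over the 10 edges and the 15 pairs of disjoint edges of $U$.

Let $\psi$ equal $\beta(\emptyset)$ on single light edges and on linked pairs. For each heavy $e$, choose $e'$ as in (i) and put $\psi(\{e,e'\})=\beta(\{e\})$. Each $e'$ is light, so these pairs are distinct, and none of them is linked. Elsewhere let $\psi=\beta$. By Lemma 3.3 and (2), we have $|\psi-\beta|\le3\theta\beta$.

The term of each heavy edge $e$ cancels against the term of $\{e,e'\}$. If there are $l$ light edges, then (ii) gives at least $l-3$ linked pairs. All remaining terms are positive. Thus $8\,\tilde{\mathbb E}\,\psi\ge(3-l+(l-3))\beta(\emptyset)=0$. ∎

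### 5.3 Counting the Unsafe Cliques

**Lemma 5.4.** *Only $O(n^{8/3})$ ordered cliques violate (i) or (ii) without containing a $K_4$ of heavy edges.*

*Proof.* Identify the vertices of an ordered clique with $I=\{1,\dots,5\}$. Its *type* records which of the relations $e\in\Gamma$, $f\in\Gamma_e$, and $\{e,f\}\in\mathcal F$ hold among its edges. There are $O(1)$ types, and the type determines whether (i) and (ii) hold and whether there is a heavy $K_4$. So it suffices to take a type with more than $n^{8/3}$ cliques and no heavy $K_4$, and to show that it satisfies (i) and (ii).

Choose a clique of this type uniformly at random. For $S\subseteq I$, let $h(S)$ be the entropy, in base $n$, of its vertices at the positions in $S$. Then $h(I)>8/3$, and $h(v)\le1$ for each $v\in I$. The size bounds from Section 5.2 give:

- (H1) $h(e)\le1$ if $e$ is heavy.
- (H2) $h(f\mid e)\le1$ if $f\in\Gamma_e$.
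- (H3) $h(e\cup f)\le2$ if $e$ and $f$ are both heavy, or if $\{e,f\}\in\mathcal F$.

If a heavy edge $e$ violated (i), then (H2) would apply to all three edges of the triangle $I\setminus e$. Shearer's inequality and (H1) would give $h(I)\le1+3/2<8/3$. So (i) holds. For (ii), we distinguish two cases.

**Case 1: $h(\{a,b\})\le2/3$ for some distinct $a,b$.** Let $T=I\setminus\{a,b\}$. Let $f$ be an edge of $T$, let $v$ be the third vertex of $T$, and let $e$ be any edge disjoint from $f$. Then $e\subseteq\{a,b,v\}$. If $f\in\Gamma_e$, we would have
$$h(I)\le h(\{a,b\})+h(v)+h(f\mid e)\le8/3.$$
Hence $f\notin\Gamma_e$. Thus each edge of $T$ is light and is linked to every light edge disjoint from it. Every edge not inside $T$ is disjoint from some edge of $T$. So every component contains one of the three edges of $T$, which proves (ii).

**Case 2: $h(\{a,b\})>2/3$ for all distinct $a,b$.** Let $J=\{v:h(I-v)\le2\}$. For $v\in J$ and $S\subseteq I-v$, we have $h(v\mid S)\ge h(v\mid I-v)>2/3$. We record three facts.

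First, $|J|\le2$. Otherwise, take distinct $u,v,v'\in J$, and let $a,b$ be the other two vertices. Then
$$2\ge h(I-v')=h(\{a,b\})+h(u\mid a,b)+h(v\mid a,b,u)>2,$$
a contradiction.

Second, if $av$ is heavy and $v\in J$, then $h(a)=h(\{a,v\})-h(v\mid a)<1/3$. By the assumption of this case, at most one vertex has entropy below $1/3$. So at most one vertex has a heavy edge to a member of $J$.

Third, consider two disjoint edges whose uncovered fifth vertex lies outside $J$. By (H3), they are not both heavy, and if both are light then they are linked.

We now go through the possibilities for $J$.

- **$J=\emptyset$.** The heavy edges pairwise intersect, so they lie in a star or form a triangle. All disjoint light edges are linked. If the heavy edges lie in the star at $a$, the six edges avoiding $a$ form three linked pairs, and every light edge at $a$ is linked to one of these six. If they form a triangle, the six edges leaving it form a 6-cycle in the link graph, and only one other light edge remains. Either way, there are at most three components.

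- **$J=\{v\}$.** At most one edge at $v$ is heavy. A light edge avoiding $v$ is disjoint from two edges at $v$, and is linked to each of them that is light. So every component contains an edge at $v$. Four components would require all four edges at $v$ to be light and in different components. Then no edge avoiding $v$ could be light, and $I-v$ would be a heavy $K_4$.

- **$J=\{u,v\}$.** By the second fact, $uv$ is light. It is linked to every light edge inside $I\setminus J$, so these edges lie in one component. The six edges between $J$ and $I\setminus J$ form a 6-cycle under disjointness. At most two of them are heavy, and consecutive light ones are linked. They contribute at most two further components.

So (ii) holds in every case. ∎

*Proof of Theorem 5.1.* By Lemma 5.2 and property 1, the number of cliques containing a heavy $K_4$ is $\tilde O(n^2p^6)\cdot2np^4=\tilde O(n^3p^{10})$. By Lemmas 5.3 and 5.4, there are $O(n^{8/3})$ other unsafe cliques, and $n^{8/3}\le n^{11/4}=n^3p^{10}$. The graph has $\Omega(n^5p^{10})$ cliques, so the unsafe fraction is $\tilde O(n^{-2})$. ∎

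*Proof of Theorem 1.1.* For a large enough $C$, Theorem 5.1 gives $R\varphi=o(1)$. By Lemma 3.2, all but an $o(1)$ fraction of the cliques have $\mathrm{LP}(w_U)\ge5/2-O(1/\log n)$, whereas $\mathrm{MWM}(w_U)=2$. ∎

*Proof of Corollary 1.1.* Use the same graph, and add the $m$ inequalities $x\ge0$ to the relaxation. This cannot increase $\mathrm{LP}(w)$, and the size stays below $n^2/\log^Cn$. Averaging over the algorithm's random choices, some fixed clique $U$ has $\mathrm{LP}(w_U)\ge5/2-o(1)$ with probability $1-o(1)$.

Give weight $n^2$ to the edges of $U$ and weight 1 to all other edges. With the same probability, $\mathrm{LP}(w)\ge(5/2-o(1))n^2$, whereas $\mathrm{MWM}(w)\le2n^2+n$. ∎

## 6 A Local Relaxation with Ratio 4/5

*Proof of Theorem 1.2.* Ignore isolated vertices, and fix a $\frac14$-code $c:V\to[8]^\ell$. Introduce variables $y_{u,i,a}$ for each vertex $u$ and $z_{uv,i}$ for each edge $uv$, where $i\in[\ell]$ and $a\in[8]$. Impose the degree constraints and, for all indices,
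$$y_{u,i,a}=\sum_{t:\ ut\in E,\ c_i(t)=a}x_{ut},$$
$$z_{uv,i}\ge x_{uv}+\big(y_{u,i,a}-\mathbf 1[c_i(v)=a]\,x_{uv}\big)+\big(y_{v,i,a}-\mathbf 1[c_i(u)=a]\,x_{uv}\big),\tag{3}$$
$$\sum_{i=1}^{\ell}z_{uv,i}\le\tfrac54\ell.\tag{4}$$
The claims on size and locality are immediate.

**Validity:** Let $x$ be the incidence vector of a matching $M$, and set $z_{uv,i}$ to the maximum over $a$ of the right side of (3). If $uv\in M$, this maximum is 1. Otherwise it is at most 1, except when $u$ and $v$ have partners whose codewords agree in position $i$, in which case it is 2. The partners are distinct, so this happens in at most $\ell/4$ positions. Hence (4) holds.

**Ratio:** Take any solution and any triangle $uvt$. Choosing $a=c_i(t)$ in (3) gives $z_{uv,i}\ge x_{uv}+x_{ut}+x_{vt}$ for every $i$. By (4), this sum is at most $5/4$. If three vertices do not form a triangle, the edges among them share an endpoint and have total value at most 1. Observation 2.1 with $k=2$ completes the proof. ∎

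## A Relaxations with Higher Ratios

*Proof of Theorem 1.3(b).* Theorem 1.2 covers $k=2$, so let $k\ge3$. It suffices to treat $K_n$, since equations can set absent edges to zero.

**The Relaxation:** Fix an $\alpha$-code $c:V\to[q]^\ell$, where $\alpha$ is a small constant depending on $k$. For each position $i$ and each set $S$ of at most $k$ vertices, introduce variables describing a probability distribution on maps $\sigma:S\to[q]\cup\{\bot\}$. For fixed $i$, require these distributions to be consistent under taking marginals. Then every event involving at most $k$ vertices has a well-defined probability $\Pr_i$, which is linear in the variables. Impose the degree constraints and
$$\Pr\nolimits_i[\sigma(u)=a]=\sum_{t\ne u:\ c_i(t)=a}x_{ut}\qquad(a\in[q]),\tag{5}$$
$$\Pr\nolimits_i[\sigma(u)=c_i(v),\ \sigma(v)=c_i(u)]\ge x_{uv}.\tag{6}$$
The size is $O(n^k\log n)$. A matching extends to a solution by letting $\sigma(u)$ be the $i$-th symbol of the partner of $u$, or $\bot$ if $u$ is free.

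**Decoding:** Fix a solution and a set $U$ of size $2j+1$, with $1\le j<k$. Put
$$\eta_i=\sum_{\substack{u,v\in U\\u\ne v}}\ \sum_{\substack{t\notin\{u,v\}\\ c_i(t)=c_i(v)}}x_{ut}.$$
The average of $\eta_i$ over $i$ is at most $|U|^2\alpha$. Also, $c_i$ is injective on $U$ for all but a $|U|^2\alpha$ fraction of the positions. So we can fix a position $i$ with $c_i$ injective on $U$ and $\eta_i\le2|U|^2\alpha$.

For $u\in U$, define $\tau(u)=v$ if $v\in U-u$ and $\sigma(u)=c_i(v)$. If there is no such $v$, define $\tau(u)=\bot$. By (5) and (6),
$$\Pr\nolimits_i[\tau(u)=v]\ge x_{uv}\qquad\text{and}\qquad\Pr\nolimits_i[\tau(u)=v,\ \tau(v)\ne u]\le\eta_i.\tag{7}$$
For distinct $t,u,v$, the distribution on these three vertices then gives
$$\Pr\nolimits_i[\tau(t)=\tau(u)=v]\le2\eta_i.\tag{8}$$

**Finding a Free Vertex:** Consider the following decision tree. Take the first unsettled vertex $t\in U$ and read $\tau(t)$. If the answer is another unsettled vertex, settle both and continue. Otherwise stop. Since $|U|$ is odd, the tree has depth at most $j+1\le k$. Every node therefore has a probability, and by consistency the probabilities of the leaves sum to 1.

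At a leaf, $\tau(t)$ is either a settled vertex or $\bot$. By (7) and (8), each of the $O(1)$ leaves of the first kind has probability at most $2\eta_i$.

For the second kind, fix $t$. The nodes that read $t$ have depth at most $k-1$, and none is an ancestor of another. Splitting the event $\tau(t)=\bot$ along the tree down to these nodes involves at most $k$ vertices at a time. Hence the leaves ending with $\tau(t)=\bot$ have total probability at most $\Pr_i[\tau(t)=\bot]$.

It follows that $\sum_{t\in U}\Pr_i[\tau(t)=\bot]\ge1-O(\alpha)$, where the hidden constant depends only on $k$. By (7),
$$2x(E(U))\le\sum_{t\in U}\Pr\nolimits_i[\tau(t)\ne\bot]\le2j+O(\alpha).$$
For small enough $\alpha$, this gives $x(E(U))\le j+\frac1{2k}$, and Observation 2.1 applies. ∎
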